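\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Card}{\operatorname{Card}}

\begin{document}

\noindent{\Large\textbf{The smallest effective number of tests under sparse correlation, with application to paired correlation matrices}}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how small the maximum of $m$ jointly Gaussian standard variables can be when their correlations are at most $\rho$ and each is appreciably correlated with at most $m^{\eta}$ others on average. For $\rho+\eta\ge1$ the expected maximum is at least
\[
\{\sqrt{\rho(1-\eta)}+\sqrt{(1-\rho)\eta}-o(1)\}\sqrt{2\log m},
\]
whatever the arrangement of the correlations, and independent equicorrelated blocks attain the bound. This gives the exact worst-case exponents for the effective number of independent tests and for the number of threshold exceedances. We apply the result to the extreme value test for equality of two $p\times p$ correlation matrices from $n$ paired observations, with $\log p=o(n)$ and no symmetry of the cross-correlation. There the role of $\rho$ is taken by a squared correlation between genes, and we find the exact boundary beyond which adjusting for dependence can lower the critical value to first order.
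\end{abstract}

\noindent\textbf{keywords} correlation matrix, effective number of tests, extreme values, Gaussian comparison, Sudakov minoration, paired data

\section{Introduction}

Gene expression studies often measure many genes in two tissues of the same patients and ask whether the correlations between genes differ. With $R_1$ and $R_2$ the two $p\times p$ correlation matrices, the hypotheses are
\[
H_0:R_1=R_2\qquad\text{vs}\qquad H_1:R_1\ne R_2 .
\]
A standard statistic is the largest of the $m=p(p-1)/2$ standardized differences. Genes act in groups, so these differences are dependent, and their maximum behaves like that of a smaller number $m_E$ of independent variables. This effective number of tests measures what can be gained by replacing a Bonferroni threshold with one that accounts for dependence.

\citet[Section 3.2]{CBMP} study this statistic for paired data. They assume that the correlations between the differences are below one and that each difference is correlated with $O(m^{\eta})$ others, $\eta<1$. They argue heuristically that $m_E/m\to1$, and correct for finite $m$ by resampling. The question we address is what assumptions of this kind imply about $m_E$. Let $\rho$ be the bound on the correlations.

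Earlier work follows two directions. The first gives lower bounds for general correlation matrices. The inequality of \citet{Slepian} yields $m_E\ge m^{1-\rho-o(1)}$, and a nearly uncorrelated subset yields $m_E\ge m^{1-\eta-o(1)}$; see \citet{LY} and \citet{KGS} for refinements. Normal comparison and second moment arguments \citep{Berman,LLR,Cha14} give $m_E=m^{1-o(1)}$ if $\eta\le(1-\rho)/(1+\rho)$. Theory for two-sample covariance tests \citep{CLX} allows a typical variable only $p^{o(1)}$ appreciable correlations.

The second direction gives exact results for particular structures. Independent equicorrelated blocks form the two-level generalized random energy model of \citet{Derrida}, and \citet{BK} solve its non-nested product versions. \citet{HJPQ} treat variables indexed by pairs, with a common correlation when two pairs share an index. Here $\eta=1/2$, and they show that the behaviour under independence persists for $\rho<1/2$, past the classical value $1/3$.

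We prove that Derrida's model is asymptotically the worst case among \emph{all} correlation matrices with the given $\rho$ and $\eta$. The formula for that model is classical. The new statement is that it is a universal lower bound. This does not follow from an entrywise comparison, since the graph of correlated pairs need not lie in a disjoint union of small cliques.

Section~\ref{sec2} defines the statistics and the dependence condition. Section~\ref{sec3} gives the Gaussian results, and Section~\ref{sec4} compares them with the classical bounds. Section~\ref{sec5} treats paired correlation matrices. All proofs are in the appendix.

\section{Hypothesis testing problem}\label{sec2}

\subsection{Problem setting and test statistics}

We observe $n$ independent copies of a $2p$-dimensional Gaussian vector $(Y^{(1)},Y^{(2)})$ whose halves have correlation matrices $R_1,R_2$ and cross-correlation $R_{12}$. Let $M=\{(i,j):1\le i<j\le p\}$. For $t\in M$ let $\hat r_t^{(1)},\hat r_t^{(2)}$ be the Pearson sample correlations, and let $g=\operatorname{artanh}$ be the Fisher transformation. Write $\psi_t$ for the asymptotic correlation between $g(\hat r_t^{(1)})$ and $g(\hat r_t^{(2)})$. It is a function of the correlation matrix of the four variables involved \citep{Steiger}, and $\hat\psi_t$ denotes its plug-in estimate. Following \citet{CBMP}, put
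\[
\hat d_t=\frac{\sqrt{n-3}\,\{g(\hat r_t^{(2)})-g(\hat r_t^{(1)})\}}{\{2(1-\hat\psi_t)\}^{1/2}},
\]
\[
T_M=\max_{t\in M}|\hat d_t|,\qquad T_E(u)=\sum_{t\in M}\hat d_t^{\,2}\,I(|\hat d_t|>u).
\]

\subsection{Sparse correlation and the block model}

We first work with a general centred Gaussian vector $Z=(Z_1,\dots,Z_m)$ with unit variances and correlation matrix $V=[v_{st}]$, as $m\to\infty$. Fix $0<\rho<1$ and $0\le\eta<1$. We say that $V$ satisfies $C(\rho,\eta)$ if, for some positive $\varepsilon_m\to0$,
\begin{equation}\label{cond}
\max_{s\ne t}v_{st}\le\rho,\qquad \Card\{(s,t):v_{st}>\varepsilon_m\}\le m^{1+\eta+\varepsilon_m}.
\end{equation}
The second requirement holds if each row has $O(m^\eta)$ non-zero entries, uniformly. It also holds if $\tr V^2=O(m^{1+\eta})$, and so if the largest eigenvalue is $O(m^\eta)$. Negative correlations are unrestricted and $V$ may be singular.

In the \emph{block model}, the indices are divided into groups of size $\lfloor m^\eta\rfloor$, with at most one smaller group. The correlation is $\rho$ within groups and zero between groups. This model satisfies $C(\rho,\eta)$.

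The results are expressed through the continuous function
\begin{equation}\label{ell}
\ell(a,b)=
\begin{cases}
\sqrt a, & 0\le b\le(1-\rho)a,\\
\sqrt{\rho(a-b)}+\sqrt{(1-\rho)b}, & (1-\rho)a\le b\le a .
\end{cases}
\end{equation}
It satisfies $\ell(za,zb)=\sqrt z\,\ell(a,b)$ for $z>0$. Also $\ell(1,\eta)\le1$, with equality if and only if $\rho+\eta\le1$.

\section{Null distributions under sparse correlation}\label{sec3}

\subsection{Extreme value statistic}

The following theorem is the main result.

\begin{thm}[\emph{Blocks minimize the maximum}]\label{main}
If $V$ satisfies $C(\rho,\eta)$, then
\[
\liminf_{m\to\infty}\frac{\E\max_t Z_t}{\sqrt{2\log m}}\ \ge\ \ell(1,\eta).
\]
In the block model the ratio converges to $\ell(1,\eta)$.
\end{thm}

The proof is in Sections~\ref{Ablock}--\ref{Amain}. Since $\max_tZ_t$ has variance at most one, the same statements hold in probability.

The idea is to tilt the Gaussian law by an exponential of a smoothed maximum. Integration by parts bounds the mean height of the leading coordinates under the tilt. The bound on the correlations limits the gradient of the tilt. Together with sparsity, this forces the gradient to change direction quickly along the associated diffusion, so the tilt hardly moves the law. The bound therefore transfers to the original law.

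\subsection{Critical values and effective number of tests}

Let $t_\alpha$ be the upper $\alpha$ point of $\max_t|Z_t|$, and define $m_E$ by $\{2\Phi(t_\alpha)-1\}^{m_E}=1-\alpha$. We allow $\alpha$ to decrease with $m$, as it must when many gene lists are tested.

\begin{coro}\label{quant}
Suppose that $V$ satisfies $C(\rho,\eta)$ and $\alpha=m^{-\kappa+o(1)}\le1/2$, with $\kappa\ge0$. Then
\[
t_\alpha\ge\{\ell(1+\kappa,\eta)+o(1)\}\sqrt{2\log m}.
\]
In particular, for fixed $\alpha\le1/2$,
\[
m_E\ge m^{\ell(1,\eta)^2+o(1)} .
\]
Both bounds are equalities in the block model.
\end{coro}

\subsection{Threshold exceedances}

Let $N(y)$ be the number of $t$ with $|Z_t|>y\sqrt{2\log m}$. For $0\le\kappa<1$ put $y_\kappa=\ell\{1-\kappa,(\eta-\kappa)_+\}$.

\begin{coro}\label{exc}
If $V$ satisfies $C(\rho,\eta)$ and $y<y_\kappa$, then $\Pr\{N(y)\ge m^\kappa\}\to1$. In the block model this probability tends to zero for every $y>y_\kappa$.
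\end{coro}

For $0<y<1$ the mean of $N(y)$ is $m^{1-y^2+o(1)}$. By Corollary~\ref{exc} and Markov's inequality, $N(y)$ has this order in probability for every $V$ satisfying $C(\rho,\eta)$ if and only if $\rho y^2\le1-\eta$. At higher thresholds the count, and with it the sum of squared exceedances, can be smaller than its mean by a power of $m$.

The next corollary is needed for the application. It is a multiple peaks statement in the sense of \citet{Cha14} and \citet{DEZ}, at the level given by Theorem~\ref{main}.

\begin{coro}\label{peaks}
Suppose that $V$ satisfies $C(\rho,\eta)$ and has non-negative entries, and fix $0<\epsilon<1$. With probability tending to one there are $s,t$ with $v_{st}\le\epsilon$ and $\min(Z_s,Z_t)\ge\{\ell(1,\eta)-\epsilon\}\sqrt{2\log m}$.
\end{coro}

The corollaries are proved in Section~\ref{Acor}.

\section{Comparison of the bounds}\label{sec4}

Table~\ref{tab} compares lower bounds for the exponent $\log m_E/\log m$. Slepian's inequality gives $1-\rho$. The second moment method applied to the number of exceedances gives $\min\{1,(1-\eta)(1+\rho)/(2\rho)\}$. The last row cannot be improved.

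\begin{table}[h]
\centering
\caption{Asymptotic lower bounds for $\log m_E/\log m$ under $C(\rho,\eta)$.}\label{tab}
\small
\begin{tabular}{lccccc}
$(\rho,\eta)$ & $(.5,.5)$ & $(.5,.75)$ & $(.75,.5)$ & $(.75,.75)$ & $(.9,.9)$\\
\hline
Slepian & .500 & .500 & .250 & .250 & .100\\
Second moment & .750 & .375 & .583 & .292 & .106\\
Corollary~\ref{quant} & 1 & .933 & .933 & .750 & .360
\end{tabular}
\end{table}

\section{Application to paired correlation matrices}\label{sec5}

For $T_M$ it is more useful to have a condition on the genes than on the $m$ differences. Let $q_{ij}$ be the mean of the two squared canonical correlations between $(Y_i^{(1)},Y_i^{(2)})$ and $(Y_j^{(1)},Y_j^{(2)})$. This is the squared trace correlation of \citet{Hooper}. The $p\times p$ matrix $Q=[q_{ij}]$ is itself a correlation matrix (Section~\ref{Apair}). If $R_1=R_2=[r_{ij}]$ and $R_{12}=cR_1$, which includes independent samples, then $q_{ij}=r_{ij}^2$.

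In the \emph{module model}, $R_1=R_2$ is the block model on $p$ genes with group size $\lfloor p^\eta\rfloor$ and correlation $\sqrt\rho$, and $R_{12}=cR_1$ for a fixed $|c|<1$.

\begin{thm}[\emph{Extreme value test for paired data}]\label{paired}
Assume $H_0$, $p\to\infty$ and $\log p=o(n)$. Suppose that the correlation matrices of $(Y_i^{(1)},Y_i^{(2)},Y_j^{(1)},Y_j^{(2)})$, $i<j$, have eigenvalues uniformly bounded away from zero, and that $Q$ satisfies $C(\rho,\eta)$ with $p$ in place of $m$.
\begin{enumerate}
\item[(a)] We have
\[
\ell(1,\eta)-o_P(1)\le\frac{T_M}{\sqrt{2\log m}}\le1+o_P(1).
\]
\item[(b)] If $0\le\kappa<1$ and $u=y\sqrt{2\log m}$ with $0<y<y_\kappa$, then with probability tending to one at least $m^\kappa$ of the $|\hat d_t|$ exceed $u$, so that $T_E(u)\ge u^2m^\kappa$.
\item[(c)] The module model satisfies the assumptions, and in it
\[
\frac{T_M}{\sqrt{2\log m}}\le\max\Big\{\ell(1,\eta),\sqrt{(1+\eta)/2}\Big\}+o_P(1).
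\]
\end{enumerate}
\end{thm}

\begin{coro}\label{iff}
The convergence $T_M/\sqrt{2\log m}\to1$ in probability holds for all models satisfying the assumptions of Theorem~\ref{paired} if and only if $\rho+\eta\le1$. The lower bound in (a) is attained whenever $2\ell(1,\eta)^2\ge1+\eta$.
\end{coro}

This is immediate from (a) and (c). Note that $\rho$ now bounds a \emph{squared} correlation. In the module model two differences that share a gene can have asymptotic correlation $\sqrt\rho$, so a direct use of Theorem~\ref{main} would give a weaker result. For example, let $R_{12}=cR_1$, let gene correlations be at most $0.7$ in absolute value, and let each gene be correlated with at most $\sqrt p$ others. Then the Bonferroni critical value is correct to first order, however the gene groups overlap.

In the module model each difference has non-zero asymptotic correlation with only $O(m^\eta)$ others, and these correlations are bounded away from one. When $\rho+\eta>1$, part (c) shows that the effective number of tests is smaller than $m$ by a power of $m$. The condition of \citet{CBMP} therefore does not by itself imply $m_E/m\to1$.

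\section{Discussion}

The size of the correlations and the number of correlated pairs determine exactly how far the effective number of tests can fall, on the logarithmic scale. To first order, the sample size needed for one changed correlation to cross the critical value is proportional to $t_\alpha^2$. Exact calibration thus saves at most a fraction $1-\ell(1,\eta)^2$ of the sample required by a Bonferroni threshold.

The results are first order. They do not give a limit law, and they do not exclude gains in $m_E$ by constant or logarithmic factors, which can matter for small studies. Theorem~\ref{main} and Corollaries~\ref{quant} and~\ref{exc} are sharp for all $(\rho,\eta)$. For $T_M$ we have not determined the worst case when $2\ell(1,\eta)^2<1+\eta$, where pairs of genes inside one module may dominate.

\section{Appendix}

Throughout, $L=\log m$, $\gamma$ is the standard Gaussian measure on $\mathbb R^m$, and $\mu(h)=\int h\,d\mu$. We write $Z_t(x)=\langle e_t,x\rangle$ for unit vectors with $\langle e_s,e_t\rangle=v_{st}$. We use the Gaussian Poincar\'e inequality $\operatorname{var}_\gamma(h)\le\gamma(|\nabla h|^2)$ and the logarithmic Sobolev inequality of \citet{Gross},
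\begin{equation}\label{lsi}
\gamma(h^2\log h^2)\le2\gamma(|\nabla h|^2)\qquad\text{if }\gamma(h^2)=1 .
\end{equation}

\subsection{Upper bound for the block model}\label{Ablock}

Consider at most $k$ independent groups, each of at most $b$ variables with common correlation $\rho$. Write $Z_t=\sqrt\rho\,\xi_{\text{group}(t)}+\sqrt{1-\rho}\,\xi'_t$ with independent standard normal terms. For $0<\lambda\le\beta$, Jensen's inequality within each group gives
\[
\E e^{\lambda\max_tZ_t}\le k\,e^{\rho\lambda^2/2}\big(b\,e^{(1-\rho)\beta^2/2}\big)^{\lambda/\beta},
\]
and hence
\[
\E\max_tZ_t\le\frac{\log k}{\lambda}+\frac{\rho\lambda}2+\frac{\log b}{\beta}+\frac{(1-\rho)\beta}2 .
\]
If $\log b\ge(1-\rho)\log(kb)$, take $\lambda^2=2\log k/\rho$ and $\beta^2=2\log b/(1-\rho)$. Otherwise take $\lambda^2=\beta^2=2\log(kb)$. This gives the classical bound
\begin{equation}\label{block}
\E\max_tZ_t\le\sqrt2\,\ell\{\log(kb),\log b\},
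\end{equation}
which is the upper bound in Theorem~\ref{main}.

\subsection{Decorrelation under a tilted Gaussian measure}

The use of hypercontractivity to show that a maximizer is sensitive to noise is due to \citet{Cha14}. The next lemma obtains such a statement under a tilted measure, keeping the exact admissible size of the tilt. Running a chain for a long time and then returning to short times through its spectrum is an idea we take from \citet{ABS}.

\begin{lem}[\emph{Decorrelation}]\label{decor}
Let $V$ satisfy $C(\rho,\eta)$ and fix $0<\delta<1-\eta$. Let $d\mu=f\,d\gamma$ be a probability measure such that $\nabla\log f$ is Lipschitz and
\[
f\ge1/2,\qquad|\nabla\log f|^2\le2(1-\eta-\delta)L .
\]
Let $w_t\ge0$ be functions with $\sum_tw_t\le1$ and $\mu(w_t)\le L^2/m$, and put $a=\sum_tw_te_t$. Let $X$ be the stationary solution, with marginal law $\mu$, of
\[
dX_\tau=\{\nabla\log f(X_\tau)-X_\tau\}\,d\tau+\sqrt2\,dB_\tau .
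\]
\begin{enumerate}
\item[(a)] For every fixed $\tau>0$, $\Theta(\tau):=\E\langle a(X_0),a(X_\tau)\rangle\to0$.
\item[(b)] If also $\nabla\log f=\lambda a$ with $0\le\lambda=O(\sqrt L)$, then $|\mu(h)-\gamma(h)|=o(\sqrt L)$ uniformly over $1$-Lipschitz $h$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\phi\ge0$ and $\mu(\phi^2)=1$, and apply \eqref{lsi} to $\phi\sqrt f$. By Jensen's inequality under the measure $\phi^2d\mu$, the left side is
\[
\mu(\phi^2\log\phi^2)+\mu(\phi^2\log f)\ge-2\log\mu(\phi)-\log2 .
\]
With $C=2+4/\delta$, the right side is
\[
2\mu\big(|\nabla\phi+\tfrac12\phi\nabla\log f|^2\big)\le C\mu(|\nabla\phi|^2)+(1+\delta/2)(1-\eta-\delta)L .
\]
Put $A=(1-\eta-\delta/2)L+\log2$. By homogeneity, every non-zero $\phi\ge0$ satisfies
\begin{equation}\label{nash}
\log\frac{\mu(\phi^2)}{\mu(\phi)^2}\le A+C\,\frac{\mu(|\nabla\phi|^2)}{\mu(\phi^2)} .
\end{equation}

The semigroup $P_\tau$ of $X$ is self-adjoint on $L^2(\mu)$, and $\phi_\tau=P_\tau\phi$ satisfies $\frac{d}{d\tau}\mu(\phi_\tau^2)=-2\mu(|\nabla\phi_\tau|^2)$. Put $\pi=L^2/m$ and, for non-zero $w_t$, let $y(\tau)=\log[\mu\{(P_\tau w_t)^2\}/\pi^2]$. Since $\mu(P_\tau w_t)\le\pi$, inequality \eqref{nash} gives $y\le A-Cy'/2$. Since $w_t\le1$, we have $y(0)\le L$. Hence $y(\tau)\le A+e^{-2\tau/C}L$. There is therefore a $\tau_0$, depending only on $\delta$, such that for all $t$
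\[
\mu\{(P_{\tau_0}w_t)^2\}\le2\pi^2m^{1-\eta-\delta/4}.
\]

Let $K_{st}=\mu(w_sP_{\tau_0}w_t)$. These numbers are non-negative and sum to at most one. The Cauchy--Schwarz inequality gives $K_{st}^2\le\pi\,\mu\{w_s(P_{\tau_0}w_t)^2\}$, so
\[
\sum_{s,t}K_{st}^2\le2m\pi^3m^{1-\eta-\delta/4}=m^{-1-\eta-\delta/4+o(1)}.
\]
Splitting the pairs as in \eqref{cond},
\[
\Theta(\tau_0)=\sum_{s,t}v_{st}K_{st}\le\varepsilon_m+\Big(m^{1+\eta+\varepsilon_m}\sum_{s,t}K_{st}^2\Big)^{1/2}\to0 .
\]
By the spectral theorem, $\Theta(\tau)=\int_{[0,\infty)}e^{-\tau z}\sigma(dz)$ for a positive measure of mass $\mu(|a|^2)\le1$. Monotonicity and H\"older's inequality give $0\le\Theta(\tau)\le\Theta(\tau_0)^{\min(1,\tau/\tau_0)}$. This proves (a).

For (b), let $X'$ solve $dX'_\tau=-X'_\tau d\tau+\sqrt2\,dB_\tau$ with the same Brownian motion and $X_0'\sim\gamma$ independent of it. Then $X'_z\sim\gamma$ and
\[
X_z-X'_z=e^{-z}(X_0-X_0')+\lambda\int_0^ze^{-(z-\tau)}a(X_\tau)\,d\tau .
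\]
Letting $z\to\infty$ with $m$ fixed gives, for $1$-Lipschitz $h$,
\[
|\mu(h)-\gamma(h)|^2\le\lambda^2\int_0^\infty\!\!\int_0^\infty e^{-\tau-\tau'}\Theta(|\tau-\tau'|)\,d\tau\,d\tau' .
\]
This is $o(L)$ by (a) and dominated convergence.
\end{proof}

\subsection{Lower bound for the maximum}\label{Amain}

Condition $C(\rho,\eta)$ weakens as $\eta$ grows, and $\ell(1,1-\rho)=1$. We may therefore assume $\eta\ge1-\rho$. Fix $0<\delta<(1-\eta)/2$ and an integer $J$ with $J\delta(1-\rho)>2$. Put
\[
z_0=\{2(1-\eta-2\delta)/\rho\}^{1/2},\qquad\beta_j=j\delta\sqrt L,\qquad\lambda_j=\min(j\delta,z_0)\sqrt L .
\]
Implied constants may depend on $\rho,\eta,\delta$ and $J$.

\medskip\noindent\emph{Step 1: a smoothed maximum with small gradient.}
For a set $T$ of at least $m/2$ indices and $1\le j\le J$, define
\begin{equation}\label{cap}
F_{T,j}(x)=\max_G\Big\{\sum_{t\in T}G_tZ_t(x)-\frac1{\beta_j}\sum_{t\in T}G_t\log G_t\Big\},
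\end{equation}
where $G$ ranges over probability vectors on $T$ with all $G_t\le1/L$. The objective is strongly concave in $G$, so the maximizer $G(x)$ is unique and Lipschitz in $x$. Its entries are positive, because the uniform vector is feasible and the entropy has infinite slope at zero. The function $F_{T,j}$ is convex, $\nabla F_{T,j}=\sum_tG_te_t$, and
\begin{equation}\label{grad}
|\nabla F_{T,j}|^2=\sum_{s,t}G_sG_tv_{st}\le\rho+1/L .
\end{equation}
Let $\mu_{T,j}$ be the probability measure whose density with respect to $\gamma$ is proportional to $\exp(\lambda_jF_{T,j})$.

\medskip\noindent\emph{Step 2: removal of dominant indices.}
We claim that for large $m$ there is a set $T$ with $|T|\ge m/2$ and
\begin{equation}\label{flat}
\mu_{T,j}(G_t)\le L^2/m\qquad(t\in T,\ 1\le j\le J).
\end{equation}
Let $\Xi(T)=\sum_{j\le J}\log\gamma\{\exp(\lambda_jF_{T,j})\}$. Each $F_{T,j}$ lies between $|T|^{-1}\sum_{t\in T}Z_t$ and $\max_tZ_t+L/\beta_j$, so $0\le\Xi(T)\le O(L)$.

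By first-order optimality, the objective in \eqref{cap} at any feasible $G'$ is at most $F_{T,j}-\beta_j^{-1}\sum_sG'_s\log(G'_s/G_s)$. If $G'_t=0$, the last sum is at least $-\log(1-G_t)\ge G_t$. Therefore $F_{T\setminus\{t\},j}\le F_{T,j}-G_t/\beta_j$. As $\lambda_j\le\beta_j$ and $e^{-z}\le1-z/2$ on $[0,1]$,
\[
\frac{\gamma\{\exp(\lambda_jF_{T\setminus\{t\},j})\}}{\gamma\{\exp(\lambda_jF_{T,j})\}}\le1-\frac{\lambda_j}{2\beta_j}\,\mu_{T,j}(G_t).
\]
Start with all indices and repeatedly remove one that violates \eqref{flat}. No term of $\Xi$ increases, and at each removal one term falls by at least a fixed positive multiple of $L^2/m$. The procedure stops after $O(m/L)$ removals, which proves the claim. We fix this $T$ and write $F_j,\mu_j$.

\medskip\noindent\emph{Step 3: the tilted measures are close to $\gamma$.}
Let $f_j=d\mu_j/d\gamma$, and put
\[
f=\frac{1+f_j}2,\qquad w_t=\frac{f_j}{1+f_j}\,G_t\quad(t\in T),\qquad w_t=0\quad(t\notin T).
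\]
Then $\nabla\log f=\lambda_j\sum_tw_te_t$. This is Lipschitz, since $f_j/(1+f_j)$ is a logistic function of $F_j$. By \eqref{grad}, its squared norm is at most $z_0^2(\rho L+1)\le2(1-\eta-\delta)L$ for large $m$. By \eqref{flat}, $\gamma(fw_t)=\mu_j(G_t)/2\le L^2/m$. Lemma~\ref{decor}(b) applies to $(\gamma+\mu_j)/2$ and gives
\begin{equation}\label{close}
|\mu_j(h)-\gamma(h)|=o(\sqrt L)\quad\text{uniformly over $1$-Lipschitz $h$ and $j\le J$.}
\end{equation}

\medskip\noindent\emph{Step 4: growth of the log partition function.}
Let $Z^*=\max_{t\in T}Z_t$ and $\Lambda_j=\log\sum_{t\in T}e^{\beta_jZ_t}$. Call $j\in\{1,\dots,J\}$ \emph{diffuse} if $\gamma(\Lambda_j)\ge\beta_j\gamma(Z^*)+\delta L$. Put $\chi(z)=(1-\rho)z+\rho\min(z,z_0)$ and $H_j=(\Lambda_{j+1}-\Lambda_j)/(\delta\sqrt L)$. We show that every diffuse $j$ satisfies
\begin{equation}\label{growth}
\gamma(H_j)\ge\{\chi(j\delta)-o(1)\}\sqrt L .
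\end{equation}

Let $\Omega$ be the open set where $\Lambda_j-\beta_jZ^*>\delta L/2$. The function $(\delta L-\Lambda_j+\beta_jZ^*)_+$ is $2\beta_j$-Lipschitz. Its mean under $\gamma$ is at most $2\beta_j$, by diffuseness and the Poincar\'e inequality. By \eqref{close} its mean under $\mu_j$ is $o(L)$, so $\mu_j(\Omega^c)\to0$. Let $\bar Z=\max_t|Z_t|$. Applying \eqref{close} to $(\bar Z-2\sqrt L)_+$, whose mean under $\gamma$ is $O(1)$, we also get
\begin{equation}\label{ui}
\mu_j(\bar Z\,I_{\Omega^c})=o(\sqrt L).
\end{equation}

On $\Omega$ the weights $e^{\beta_jZ_t-\Lambda_j}$ are below $m^{-\delta/2}<1/L$. The cap in \eqref{cap} is then inactive, so $F_j=\Lambda_j/\beta_j$, and its Laplacian is $\Delta F_j=\beta_j(1-|\nabla F_j|^2)$. Outside $\Omega$, convexity gives $\Delta F_j\ge0$ almost everywhere. Gaussian integration by parts, $\lambda_j\le\beta_j$ and \eqref{grad} now give
\begin{align*}
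\mu_j(\langle x,\nabla F_j\rangle)&=\mu_j(\Delta F_j+\lambda_j|\nabla F_j|^2)\\
&\ge\mu_j(\Omega)\{\beta_j-(\beta_j-\lambda_j)(\rho+1/L)\}=\{\chi(j\delta)-o(1)\}\sqrt L .
\end{align*}
On $\Omega$, $\langle x,\nabla F_j\rangle=\sum_tG_tZ_t$ is the derivative at $\beta_j$ of the convex function $\beta\mapsto\log\sum_{t\in T}e^{\beta Z_t}$, so it is at most $H_j$. Both quantities are bounded in absolute value by $\bar Z$ everywhere. By \eqref{ui}, $\mu_j(H_j)\ge\{\chi(j\delta)-o(1)\}\sqrt L$. Since $H_j$ is $(2j+1)$-Lipschitz, \eqref{close} yields \eqref{growth}.

\medskip\noindent\emph{Step 5: summation.}
We have $H_j\le Z^*$ and $\gamma(Z^*)\le\sqrt{2L}$, whereas $\chi(J\delta)>2$. So $J$ is not diffuse for large $m$. Let $k$ be the first index that is not diffuse, and put $z=k\delta$. Jensen's inequality gives $\gamma(\Lambda_1)\ge\log|T|$. The function $\chi$ is $1$-Lipschitz and $\chi(0)=0$, so summing \eqref{growth} over $1\le j<k$ gives
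\[
\frac{\gamma(\Lambda_k)}L\ge1+\int_0^z\chi-z\delta-o(1).
\]
As $k$ is not diffuse,
\[
\frac{\gamma(Z^*)}{\sqrt L}\ge\frac1z\Big(1-\delta+\int_0^z\chi\Big)-\delta-o(1).
\]
If $z\le z_0$, the first term on the right is $(1-\delta)/z+z/2\ge\sqrt{2(1-\delta)}$. If $z>z_0$, it is
\[
\frac{\eta+\delta}z+\frac{(1-\rho)z}2+\rho z_0\ge\sqrt{2(1-\rho)\eta}+\sqrt{2\rho(1-\eta-2\delta)} .
\]
Let $m\to\infty$ and then $\delta\to0$. Since $\ell(1,\eta)\le1$, Theorem~\ref{main} follows. \qed

\subsection{Critical values, exceedances and separated peaks}\label{Acor}

\begin{proof}[Proof of Corollary~\ref{quant}]
Join $\lfloor1/(2\alpha)\rfloor$ independent copies of $Z$. The resulting vector has dimension $m^{1+\kappa+o(1)}$ and satisfies $C\{\rho,\eta/(1+\kappa)\}$. Its maximum has variance at most one and exceeds $t_\alpha$ with probability at most $1/2$. So $t_\alpha$ is at least its mean minus $\sqrt2$, and Theorem~\ref{main} gives the bound.

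In the block model, join $\lceil1/\alpha\rceil$ copies instead. Their largest absolute value exceeds $t_\alpha$ with probability at least $1-e^{-1}$, so \eqref{block}, used for both signs, gives the reverse bound. The statements on $m_E$ follow because $\log m_E\sim t_\alpha^2/2$ for fixed $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{exc}]
Choose $\kappa'\in(\kappa,1)$ with $y<y_{\kappa'}$, and retain each index with probability $m^{-\kappa'}$, independently of everything else. With probability tending to one, $\{1+o(1)\}m^{1-\kappa'}$ indices remain, with at most $L\,m^{1+\eta+\varepsilon_m-2\kappa'}$ off-diagonal correlations above $\varepsilon_m$. Every sequence of such subsets satisfies $C\{\rho,(\eta-\kappa')_+/(1-\kappa')\}$. By Theorem~\ref{main}, an exceedance is retained with probability tending to one. Given $N(y)<m^\kappa$, this has probability at most $m^{\kappa-\kappa'}\to0$. Hence $\Pr\{N(y)<m^\kappa\}\to0$.

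In the block model, the case $\kappa=0$ follows from \eqref{block}. For $\kappa>0$ use $\kappa'\in(0,\kappa)$ with $y>y_{\kappa'}$. With probability tending to one, the retained indices form at most $m^{1-\max(\eta,\kappa')+o(1)}$ groups of size at most $m^{(\eta-\kappa')_++o(1)}$. By \eqref{block}, an exceedance is retained with probability tending to zero. Given $N(y)\ge m^\kappa$, one is retained with probability tending to one. Hence $\Pr\{N(y)\ge m^\kappa\}\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{peaks}]
Let $u=\{\ell(1,\eta)-\epsilon/2\}\sqrt{2L}$. For $t=1,\dots,m$ in turn, consider the set $\{Z_t>u\}\setminus\bigcup_{s<t}B_s$. Let $B_t$ be this whole set if its $\gamma$-measure is below $2/m$, and a subset of measure $2/m$ otherwise. The second case occurs at most $m/2$ times. So $\bigcup_tB_t$ contains the event $\{\max_{t\in T}Z_t>u\}$ for a set $T$ of at least $m/2$ indices. Theorem~\ref{main} applied to $T$ gives $\gamma(\bigcup_tB_t)\to1$.

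Apply Lemma~\ref{decor}(a) with $f=1$ and $w_t=I_{B_t}$. With probability tending to one there are indices $s,t$ with $X_0\in B_s$ and $X_\tau\in B_t$. As $V$ has non-negative entries, the probability that they exist and $v_{st}>\epsilon$ is at most $\Theta(\tau)/\epsilon\to0$. Finally, $X_0=e^{-\tau}X_\tau+(1-e^{-2\tau})^{1/2}X'$ with $X'\sim\gamma$ independent of $X_\tau$. Hence $Z_s(X_0)>u$ and $Z_t(X_0)\ge e^{-\tau}u-O_P(1)$. It remains to take $\tau$ small.
\end{proof}

\subsection{Gaussian comparison for the Fisher differences}\label{Acomp}

Assume the conditions of Theorem~\ref{paired}. By invariance we take zero means and unit variances. For $t=(i,j)$ with common correlation $r$, put
\[
h_t^{(K)}=\frac{Y_i^{(K)}Y_j^{(K)}-\frac r2\{(Y_i^{(K)})^2+(Y_j^{(K)})^2\}}{1-r^2},\qquad h_t=\frac{h_t^{(2)}-h_t^{(1)}}{\{2(1-\psi_t)\}^{1/2}} .
\]
Here $h_t^{(K)}$ is the influence function of $g(\hat r_t^{(K)})$ and $\psi_t=\cov(h_t^{(1)},h_t^{(2)})$. Thus $h_t$ has mean zero and variance one. The eigenvalue assumption keeps $1-r^2$ and $1-\psi_t$ bounded away from zero.

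Let $W_t$ be $n^{-1/2}$ times the sum of $h_t$ over the sample. By Bernstein's inequality, all sample means and covariances are uniformly within $O_P\{(L/n)^{1/2}\}$ of their population values. A Taylor expansion therefore gives
\begin{equation}\label{lin}
\max_{t\in M}|\hat d_t-W_t|=O_P(L/\sqrt n)=o_P(\sqrt L).
\end{equation}
The next lemma uses the interpolation argument of \citet{Cha05} and \citet{NPV}.

\begin{lem}[\emph{Comparison}]\label{comp}
Let $T\subset M$ and $\epsilon\ge0$, and let $(U_t)_{t\in T}$ be centred Gaussian. If $\E(U_s-U_t)^2\le\E(W_s-W_t)^2+\epsilon$ for all $s,t\in T$, then
\[
\E\max_TU_t\le\E\max_TW_t+[\{\epsilon+o(1)\}L]^{1/2}.
\]
The same holds with $U$ and $W$ interchanged, and $\operatorname{var}(\max_TW_t)=O(1)$. These statements also hold for $-W$.
\end{lem}

\begin{proof}
Write $W_t=n^{-1/2}\sum_k\xi_k^\intercal A_t\xi_k$ with independent standard Gaussian vectors $\xi_k$ and symmetric matrices satisfying $\tr A_t=0$ and $\tr A_t^2=1/2$. Put $\Gamma_{st}=2n^{-1}\sum_k\xi_k^\intercal A_sA_t\xi_k$. Integration by parts gives $\E\{W_s\phi(W)\}=\sum_t\E\{\Gamma_{st}\partial_t\phi(W)\}$, and in particular $\E\Gamma_{st}=\cov(W_s,W_t)$. The summands in $\Gamma_{st}$ are uniformly sub-exponential, so
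\[
\omega:=\E\max_{s,t}|\Gamma_{st}-\E\Gamma_{st}|=O\{(L/n)^{1/2}\}\to0 .
\]
Let $F(x)=\beta^{-1}\log\sum_{t\in T}e^{\beta x_t}$ and take $U$ independent of $W$. With $G=\nabla F(\sqrt zW+\sqrt{1-z}\,U)$,
\[
\frac d{dz}\E F(\sqrt zW+\sqrt{1-z}\,U)=\frac\beta4\,\E\sum_{s,t}G_sG_t\{\Gamma_{ss}+\Gamma_{tt}-2\Gamma_{st}-\E(U_s-U_t)^2\}.
\]
This is at least $-\beta(\epsilon+4\omega)/4$. Under the interchanged hypothesis it is at most $\beta(\epsilon+4\omega)/4$. Integrate over $z$, use $0\le F(x)-\max_tx_t\le L/\beta$, and optimize over $\beta$. The Poincar\'e inequality gives $\operatorname{var}(\max_TW_t)\le2\E\max_t\Gamma_{tt}=O(1)$. Replacing each $A_t$ by $-A_t$ leaves $\Gamma$ unchanged.
\end{proof}

Taking $U$ with the covariance of $W$ and using \eqref{lin}, we obtain for any deterministic $T\subset M$
\begin{equation}\label{union}
\max_{t\in T}|\hat d_t|\le\sqrt{2\log|T|}+o_P(\sqrt L).
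\end{equation}

\subsection{Bounds for the paired statistic}\label{Apair}

Let $c_i$ be the correlation of $Y_i^{(1)}$ and $Y_i^{(2)}$. It is bounded away from $\pm1$. The variables
\[
S_i=\frac{Y_i^{(2)}+Y_i^{(1)}}{\{2(1+c_i)\}^{1/2}},\qquad D_i=\frac{Y_i^{(2)}-Y_i^{(1)}}{\{2(1-c_i)\}^{1/2}}
\]
are independent and standard normal. Let $\Sigma_{ij}$ be the $2\times2$ cross-covariance of $(S_i,D_i)$ and $(S_j,D_j)$. Its singular values are the canonical correlations, so $q_{ij}=\|\Sigma_{ij}\|_F^2/2$. By Wick's formula, $Q$ is the correlation matrix of the variables $S_i^2+D_i^2$.

\begin{proof}[Proof of Theorem~\ref{paired}]
(a) The upper bound is \eqref{union}. For the lower bound fix a small $\epsilon>0$. Constants implied by $O(\cdot)$ below do not depend on $\epsilon$.

There is a set $\mathcal I$ of at least $\epsilon p/3$ genes whose $c_i$ lie in an interval of length $\epsilon$. The restriction of $Q$ to $\mathcal I$ still satisfies $C(\rho,\eta)$. Let $T$ be the set of pairs $i<j$ in $\mathcal I$ with $q_{ij}\le\epsilon^2$. We have the identity
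\[
Y_i^{(2)}Y_j^{(2)}-Y_i^{(1)}Y_j^{(1)}=\sqrt{(1+c_i)(1-c_j)}\,S_iD_j+\sqrt{(1-c_i)(1+c_j)}\,D_iS_j .
\]
For $(i,j)\in T$ all correlations between the two genes are $O(\epsilon)$, and $\psi_{ij}=c_i^2+O(\epsilon)$. Hence $h_{ij}$ is within $O(\epsilon)$, in $L^2$ norm, of
\[
\tilde h_{ij}=(S_iD_j+D_iS_j)/\sqrt2 .
\]
Let $\Pi$ be the $2\times2$ matrix that exchanges the coordinates. Wick's formula and the Cauchy--Schwarz inequality give
\begin{align*}
\cov(\tilde h_{ij},\tilde h_{kl})&=\tfrac12\tr(\Pi\Sigma_{jl}\Pi\Sigma_{ki})+\tfrac12\tr(\Pi\Sigma_{jk}\Pi\Sigma_{li})\\
&\le\sqrt{q_{ik}q_{jl}}+\sqrt{q_{il}q_{jk}}\le\tfrac12(q_{ik}+q_{jl}+q_{il}+q_{jk}).
\end{align*}
Let $Z\sim N_p(0,Q)$ and $U_{ij}=(Z_i+Z_j)/\sqrt2$. The last expression equals $\cov(U_{ij},U_{kl})$, and $\operatorname{var}(U_{ij})\le1+\epsilon^2$ on $T$. It follows that
\[
\E(U_s-U_t)^2\le\E(W_s-W_t)^2+O(\epsilon)\qquad(s,t\in T).
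\]

Apply Corollary~\ref{peaks} to $(Z_i)_{i\in\mathcal I}$ with $\epsilon^2$ in place of $\epsilon$. With probability tending to one, $\max_TU_t\ge2\{\ell(1,\eta)-\epsilon^2\}\sqrt{\log|\mathcal I|}$, and $2\sqrt{\log|\mathcal I|}\sim\sqrt{2L}$. As $\max_TU_t$ has bounded variance, its mean obeys the same bound up to $O(1)$. Lemma~\ref{comp} and \eqref{lin} now give
\[
T_M\ge\{\ell(1,\eta)-O(\sqrt\epsilon)-o_P(1)\}\sqrt{2L}.
\]
Since $\epsilon$ is arbitrary, (a) follows.

(b) Choose $\kappa'\in(\kappa,1)$ with $y<y_{\kappa'}$, and retain each gene independently with probability $p^{-\kappa'}$. As in the proof of Corollary~\ref{exc}, with probability tending to one the retained part of $Q$ has dimension $p^{1-\kappa'+o(1)}$ and satisfies $C\{\rho,(\eta-\kappa')_+/(1-\kappa')\}$. By (a), some pair of retained genes has $|\hat d_t|>u$ with probability tending to one. Given that there are fewer than $m^\kappa$ exceedances, this has probability at most $m^\kappa p^{-2\kappa'}\to0$.

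(c) In the module model $Q$ is the block model. The $4\times4$ correlation matrices have eigenvalues at least $(1-|c|)(1-\sqrt\rho)$, so the assumptions hold. At most $p^{1+\eta}$ pairs lie inside modules. By \eqref{union}, their maximum is at most $\{\sqrt{(1+\eta)/2}+o_P(1)\}\sqrt{2L}$.

For the other pairs $h_{ij}=\tilde h_{ij}$, and $\cov(W_{ij},W_{kl})=r_{ik}r_{jl}+r_{il}r_{jk}$. Group these pairs by the two modules they join. There are $m^{1-\eta+o(1)}$ groups, each of size at most $m^{\eta+o(1)}$. The covariance is at least $\rho$ within a group and zero between groups. Compare $W$ and $-W$ with the corresponding block model by Lemma~\ref{comp}. Then \eqref{block} and \eqref{lin} bound the maximum over these pairs by $\{\ell(1,\eta)+o_P(1)\}\sqrt{2L}$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Arora et al.(2015)]{ABS} Arora, S., Barak, B. and Steurer, D. (2015) Subexponential algorithms for unique games and related problems. \emph{J. ACM}, \textbf{62}, article 42.

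\bibitem[Berman(1964)]{Berman} Berman, S. M. (1964) Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.}, \textbf{35}, 502--516.

\bibitem[Bolthausen and Kistler(2006)]{BK} Bolthausen, E. and Kistler, N. (2006) On a nonhierarchical version of the generalized random energy model. \emph{Ann. Appl. Probab.}, \textbf{16}, 1--14.

\bibitem[Caballe et al.(2018)]{CBMP} Caballe, A., Bochkina, N., Mayer, C. and Papastathopoulos, I. (2018) Testing for equal correlation matrices with application to paired gene expression data. arXiv:1803.06669.

\bibitem[Cai et al.(2013)]{CLX} Cai, T., Liu, W. and Xia, Y. (2013) Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. \emph{J. Am. Statist. Ass.}, \textbf{108}, 265--277.

\bibitem[Chatterjee(2005)]{Cha05} Chatterjee, S. (2005) An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.

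\bibitem[Chatterjee(2014)]{Cha14} Chatterjee, S. (2014) \emph{Superconcentration and Related Topics}. Springer.

\bibitem[Derrida(1985)]{Derrida} Derrida, B. (1985) A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.}, \textbf{46}, 401--407.

\bibitem[Ding et al.(2015)]{DEZ} Ding, J., Eldan, R. and Zhai, A. (2015) On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann. Probab.}, \textbf{43}, 3468--3493.

\bibitem[Gross(1975)]{Gross} Gross, L. (1975) Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, \textbf{97}, 1061--1083.

\bibitem[Heiny et al.(2026)]{HJPQ} Heiny, J., Jiang, T., Pham, T. and Qi, Y. (2026) Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306.

\bibitem[Hooper(1959)]{Hooper} Hooper, J. W. (1959) Simultaneous equations and canonical correlation theory. \emph{Econometrica}, \textbf{27}, 245--256.

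\bibitem[Kartsioukas et al.(2019)]{KGS} Kartsioukas, R., Gao, Z. and Stoev, S. (2019) On the rate of concentration of maxima in Gaussian arrays. arXiv:1910.04259.

\bibitem[Leadbetter et al.(1983)]{LLR} Leadbetter, M. R., Lindgren, G. and Rootz\'en, H. (1983) \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.

\bibitem[Lopes and Yao(2022)]{LY} Lopes, M. E. and Yao, J. (2022) A sharp lower-tail bound for Gaussian maxima with application to bootstrap methods in high dimensions. \emph{Electron. J. Statist.}, \textbf{16}, 58--83.

\bibitem[Nourdin et al.(2014)]{NPV} Nourdin, I., Peccati, G. and Viens, F. G. (2014) Comparison inequalities on Wiener space. \emph{Stoch. Proc. Appl.}, \textbf{124}, 1566--1581.

\bibitem[Slepian(1962)]{Slepian} Slepian, D. (1962) The one-sided barrier problem for Gaussian noise. \emph{Bell Syst. Tech. J.}, \textbf{41}, 463--501.

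\bibitem[Steiger(1980)]{Steiger} Steiger, J. H. (1980) Tests for comparing elements of a correlation matrix. \emph{Psychol. Bull.}, \textbf{87}, 245--251.
\end{thebibliography}

\end{document}
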